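# Escape by Flight: A Width Law for FedAdamom under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamom is a federated optimizer that adapts the momentum coefficient of each parameter. Diffusion theory assigns it the same escape exponent as FedAvg, proportional to the barrier height of a loss valley. However, the momentum coefficient is computed from the noise that it filters, and it fluctuates in every round. We ask how these fluctuations, and the constant $\epsilon$ that clips them, affect escape. We analyze the discrete algorithm under Gaussian gradient noise as $\epsilon$ and the effective step size $\gamma$ tend to zero at arbitrary relative rates. The barrier height disappears from the leading term. The iterate leaves by *flights*, in which a large update is followed by a long period of almost no damping. For coordinate-aligned valleys, including those of separable losses, we determine the logarithm of the mean escape time with its exact constant. It is asymptotic to $\frac32\big(W\log(1/\gamma)/(3\gamma)\big)^{2/3}$ under weak clipping and to $c_*W\sqrt{\epsilon\log(1/\epsilon)}/\gamma$ under stronger clipping, where $c_*\approx1.567$ and $W$ is a noise-weighted width. The same orders hold at every isolated local minimum. Adaptive momentum thus produces, from Gaussian noise, the preference for wide valleys that is usually attributed to heavy tails.

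## 1. Introduction

Federated learning (FL) methods differ in how the server uses the average client update. FedAvg [2] applies it directly, and FedAdam [3] rescales it coordinate by coordinate. Hou et al. [1] proposed FedAdamom, which keeps a common learning rate and instead sets the momentum coefficient to

$$\beta_{1,t}=(1-v_t/\bar v_t).\mathrm{Clip}(0,1-\epsilon).$$

Here $v_t$ is a moving average of squared updates with decay $\beta_2$, and $\bar v_t$ is the mean of its coordinates. The design is supported by the escape-time estimate

$$\log\tau=\mathcal O\!\left(\frac{2B\Delta f}{\eta\eta_lH_{ae}}\right),\tag{1}$$

where $\Delta f$ is the barrier height, $B$ the batch size, $H_{ae}$ the curvature in the escape direction, and $\eta,\eta_l$ the global and local learning rates. The same estimate is obtained for FedAvg, which suggests that the two methods select minima in the same way.

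Neither $\beta_2$ nor $\epsilon$ appears in Eq. (1). Yet the best value reported in [1] is $\beta_2=0.05$, at which $\beta_{1,t}$ is essentially a function of the latest noisy update. This raises a question: *what do the fluctuations of the momentum coefficient, and the clip that limits them, do to the escape time?*

They open a different route out of a valley. Consider $\beta_2=0$. An unusually large update in coordinate $i$ sets $\beta_{1,t,i}=0$, so it is copied into the momentum in full. If the next updates in that coordinate are unusually small, then $\beta_{1,t,i}$ is close to one and the momentum is retained. The iterate coasts while ignoring the gradient. We prove that such flights determine the escape time. Our contributions are as follows.

- We give an upper bound on the escape exponent whose leading term does not involve the loss. It allows local steps, heterogeneous clients and partial participation.
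- Under full participation, we prove a lower bound of the same order at every isolated local minimum.
- For coordinate-aligned valleys, we obtain the exact constant and the exit face, for every $\beta_2\in[0,1)$ and every relative rate of $\epsilon$ and the step size.
- We locate a crossover in $\epsilon$ between escape by one flight and escape by many, and we quantify how second-moment memory suppresses flights.

## 2. Related Work

**Escape under light-tailed noise.** Xie et al. [4] studied minima selection through a diffusion model of SGD. Their later optimizer Adai [5] introduced parameter-wise adaptive momentum, and FedAdamom uses a rule of the same form on the server. The escape estimates in [1, 5] are the closest earlier results. Both concern diffusion models and give the SGD exponent. For discrete SGD, Azizian et al. [7] prove sharp exponents using Freidlin–Wentzell theory [6]. For discrete AdamW with bounded gradients, Wang and Ning [8] prove residence times that are exponential in the inverse step size. We know of no earlier sharp escape law for a discrete algorithm with adaptive momentum.

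**Escape under heavy-tailed noise.** Width-dependent escape is well known when the gradient noise is assumed to be heavy-tailed [9, 10, 11]. Multiplicative noise can also generate heavy-tailed iterates [12]. Imkeller, Pavlyukevich and Wetzel [13] found a transition from one jump to many for one-dimensional Lévy-driven equations, according to the tail of the jump measure. Our noise is additive and Gaussian, and the transition is controlled by a hyperparameter.

**Anomalous large deviations.** Time integrals of light-tailed Markov processes can have stretched-exponential deviations caused by one excursion [14, 15]. The $n\log n$ cost of keeping a random multiplier near one for $n$ steps is familiar from thin-tailed perpetuities [16]. We use both ideas. The additional difficulties here are that the multiplier depends on current and past inputs in all coordinates, and that the number of excursions may diverge.

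## 3. Preliminaries

### 3.1. Problem setting

Let $f$ be the average of finitely many client losses $F_c$ on $\mathbb R^d$, with $d\ge2$. In round $t$, the server samples $n_s$ clients independently of the past. Each takes $K$ SGD steps from $x_{t-1}$ with rate $\eta_l$, and $\Delta_t$ is their mean displacement. Put

$$g_t=\Delta_t/(K\eta_l),\qquad \gamma=\eta\eta_lK,\qquad \beta=\beta_2\in[0,1).$$

The momentum coefficient is invariant under rescaling of the updates. Writing $a_t=1-\beta_{1,t}$, Algorithm 1 of [1] is therefore

$$\begin{cases}
v_{t,i}=\beta v_{t-1,i}+(1-\beta)g_{t,i}^2,\qquad S_t=\sum_jv_{t,j},\\
a_{t,i}=\max\{\epsilon,\min\{1,d\,v_{t,i}/S_t\}\},\\
m_{t,i}=(1-a_{t,i})m_{t-1,i}+a_{t,i}g_{t,i},\\
x_t=x_{t-1}+\gamma m_t,
\end{cases}\tag{2}$$

with $m_0=v_0=0$. We set $a_{t,i}=1$ if $S_t=0$. The escape time from a set $D$ is $\tau=\inf\{t:x_t\notin D\}$.

### 3.2. Assumptions and scales

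**Assumption 1.** *Each $F_c$ is $L$-smooth and satisfies $\|\nabla F_c\|\le G$.*

**Assumption 2.** *The errors of the local stochastic gradients are independent $\mathcal N(0,n_sK\Sigma)$ vectors, independent of client sampling, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$.*

The factor $n_sK$ makes $\Sigma$ the covariance of the averaged noise. We write $\|g\|_\Sigma^2=\sum_ig_i^2/\sigma_i^2$.

All asymptotic statements refer to $(\gamma,\epsilon,\eta_l)\to0$, **with no restriction on the relative rates** and with $\epsilon=0$ allowed. Everything else is fixed. Define

$$\ell=\min\{1/\epsilon,\gamma^{-2/3}\},\qquad\lambda=\log\ell,\qquad\psi(n)=\int_0^ne^{-\epsilon u}\,du .$$

## 4. Escape Dynamics of FedAdamom

### 4.1. The Cost of a Flight

A flight first has to load the momentum. When $\beta>0$, a large update also remains in $v_{t,i}$ and damps the momentum that it created, unless other coordinates keep $S_t$ large. We account for this by the *launch constant*

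$$\kappa_i=\inf\Big\{\sum_{t\ge1}\|g_t\|_\Sigma^2:\ \liminf_{t\to\infty}m_{t,i}\ge1\Big\}.\tag{3}$$

The infimum is over deterministic inputs to Eq. (2) with $\epsilon=0$ and $m_0=v_0=0$. It depends only on $d$, $\beta$ and $\Sigma$.

**Proposition 1.** *Let $\omega=\beta(1+\sqrt\beta)/(1-\sqrt\beta)$. For every $j\ne i$ and $\theta\in(0,1)$,*

$$\max\Big\{\frac1{\sigma_i^2},\frac{d\omega}{\max_k\sigma_k^2}\Big\}\le\kappa_i\le\frac1{(1-\theta)^2}\Big(\frac1{\sigma_i^2}+\frac{d\omega}{\theta\sigma_j^2}\Big).$$

*In particular, $\kappa_i=\sigma_i^{-2}$ when $\beta=0$.*

Informally, a launch at speed $M/\sqrt{\kappa_i}$ has probability about $e^{-M^2/2}$. Each round of coasting requires $|g_{t,i}|\lesssim\ell^{-1/2}$, which has probability about $e^{-\lambda/2}$. In $n$ such rounds the iterate travels $\gamma M\psi(n)/\sqrt{\kappa_i}$. This motivates the *flight cost*

$$\Phi(R)=\inf\Big\{\frac12\sum_k(M_k^2+\lambda n_k):\ \sum_kM_k\psi(n_k)\ge R\Big\},\tag{4}$$

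where the infimum is over finite families of nonnegative pairs $(M_k,n_k)$.

### 4.2. General Landscapes

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that $D\subset\{y:|y_i-y^\circ|<w\}$ for some coordinate $i$ and some $y^\circ\in\mathbb R$. Then, uniformly in $x_0\in D$,*

$$\log\mathbb E\tau\le(1+o(1))\,\Phi(\sqrt{\kappa_i}\,w/\gamma).$$

The right side is $o(1/\gamma)$, whatever the barrier height. The proof uses only a Gaussian lower bound on the conditional density of $g_t$ and a bound on its second moment. With a suitable $\Sigma$ in Eq. (3), it therefore covers correlated or state-dependent noise that has these two properties.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with full participation. Let $x_0$ be a local minimum and an isolated critical point of $f$, and let $D$ be a bounded neighborhood of $x_0$. Then*

$$\log\mathbb E\tau=\Theta\Big((\lambda/\gamma)^{2/3}+\sqrt{\epsilon\lambda}/\gamma\Big).$$

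Thus Eq. (1) is not contradicted as an upper bound, but its order is not attained in this limit.

### 4.3. The Exact Escape Law

We call $D=\prod_i(-w_i^-,w_i^+)$, with $0<w_i^\pm<\infty$, an *aligned valley* if

$$y_i\,\partial_if(y)>0\quad\text{for all }i\text{ and all }y\in\bar D\text{ with }y_i\notin\{-w_i^-,0,w_i^+\}.$$

After translation, the basin of a local minimum of a separable Morse function is an aligned valley, once any unbounded sides are truncated. An example is the Styblinski–Tang function used in the escape experiments of [1], modified far from $D$ to satisfy Assumption 1. The individual client losses need not be aligned. Define the *weighted width*

$$W=\min_{i,\pm}\sqrt{\kappa_i}\,w_i^\pm .$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with full participation, that $D$ is an aligned valley, and that $x_0=0$. Then*

$$\log\mathbb E\tau=(1+o(1))\,\Phi(W/\gamma),$$

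*and $\log\tau/\Phi(W/\gamma)\to1$ in probability. With probability tending to one, the exit is through a face that attains $W$.*

The cost is explicit on both sides of the crossover $\epsilon_c=\gamma^{2/3}\log^{1/3}(1/\gamma)$.

**Corollary 1.** *Let $c_*=\min_{u>0}\sqrt u/(1-e^{-u})\approx1.567$. In the setting of Theorem 3,*

$$\log\mathbb E\tau\sim\begin{cases}\dfrac32\Big(\dfrac{W\log(1/\gamma)}{3\gamma}\Big)^{2/3},&\epsilon/\epsilon_c\to0,\\[3mm] c_*\dfrac{W\sqrt{\epsilon\log(1/\epsilon)}}{\gamma},&\epsilon/\epsilon_c\to\infty.\end{cases}\tag{5}$$

The first cost is attained by one flight. The second is attained by many flights of about $1.256/\epsilon$ rounds each. Since the rates are unrestricted, the second line also describes the limit $\gamma,\eta_l\to0$ at a fixed small $\epsilon$, up to a relative error that vanishes with $\epsilon$.

Proposition 1 and the evaluation of $\Phi$ are proved in Appendix A. The theorems are proved in Appendices B and C.

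## 5. Consequences for Minima Selection

**Width replaces depth.** For $K=1$, full participation and $\Sigma=\sigma^2I$, FedAvg is SGD and has the classical exponent $2\Delta f/(\gamma\sigma^2)$ [6, 7]. Consider a separable loss whose first coordinate has minima at $-1$ and $2$ and a maximum at $0$, with all other faces far away. FedAvg stays longer in the deeper valley. FedAdamom stays longer in the valley at $2$, however shallow it is. The ratio of its two exponents tends to $2^{2/3}$ in the first regime of Eq. (5) and to $2$ in the second.

**The roles of $\epsilon$ and $\beta_2$.** Above the crossover, the clip multiplies the exponent by $\sqrt{\epsilon\log(1/\epsilon)}$. Below it, the clip has no effect at leading order. For isotropic noise, Proposition 1 gives $\sigma^2\kappa_i=\Theta(1+d\beta_2/(1-\beta_2))$ with absolute constants. Long memory therefore makes flights expensive, and short memory favors them.

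**Distinguishing the two laws.** The experiments in [1] find $\log\tau\propto1/k$ when sharpness is scaled by $k$. Under the rescaling $f(y)\mapsto f(\sqrt k\,y)$ and $\Sigma\mapsto k\Sigma$, the width $W$ becomes $W/k$. The second line of Eq. (5) then has the same dependence on $k$ as Eq. (1), so this test cannot separate them. Batch size can. If $\Sigma\propto1/B$, the exponent in Eq. (1) is proportional to $B$, while those in Eq. (5) are proportional to $B^{1/3}$ and $B^{1/2}$.

## 6. Conclusion

Fluctuations of an adaptive momentum coefficient change the escape mechanism itself. For small step size and small clip, FedAdamom escapes by flights, at a cost that we determined exactly for aligned valleys and up to constants for general isolated minima.

The results are asymptotic at fixed dimension, and our relative errors decay only logarithmically. We report no experiments and do not claim that flights dominate at practical hyperparameters. The mechanism uses the unbounded support of the noise, and the lower bounds use full participation and diagonal covariance. The exact constant for general valleys remains open.

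## Appendix A. Deterministic Estimates

Constants $c,C>0$ may depend on the fixed data, but not on $\gamma,\epsilon,\eta_l$ or the starting state. Asymptotic inequalities are asserted for sufficiently small $\gamma,\epsilon,\eta_l$. The *energy* of an input sequence is $\sum_t\|g_t\|_\Sigma^2$.

We use two features of Eq. (2) throughout. The coefficients $a_t$ depend only on $v_0$ and the absolute values of the inputs. Also, $m_{t,i}$ is a convex combination of $m_{0,i},g_{1,i},\dots,g_{t,i}$.

### A.1. The flight cost

**Lemma 1.** *The function $\Phi$ is nondecreasing, and $r^{2/3}\Phi(R)\le\Phi(rR)\le r^2\Phi(R)$ for $r\ge1$. Let $\Phi_1=\frac32(\lambda R/2)^{2/3}$, $\Phi_2=c_*R\sqrt{\epsilon\lambda}$ and $\chi=\epsilon(R^2/\lambda)^{1/3}$. Then*

$$\max\{\Phi_1,\Phi_2\}\le\Phi(R)\le(1+2\chi)^2\Phi_1,\qquad\Phi(R)\le(1+\chi^{-3/2})\Phi_2\ \text{ if }\epsilon>0.$$

*Proof.* Multiplying each $M_k$ by $r$ gives the upper scaling bound. For the lower one, replace $(M_k,n_k)$ by $(r^{-1/3}M_k,r^{-2/3}n_k)$ and use the concavity of $\psi$.

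For a feasible family, let $X=\sum M_k^2$ and $Y=\sum n_k$. Since $\psi(n)\le n$, we have $R\le\sqrt X\,Y$. The AM–GM inequality for $X,\lambda Y/2,\lambda Y/2$ gives $\Phi\ge\Phi_1$. If $\epsilon>0$, then $\psi(n)\le\sqrt{n/\epsilon}/c_*$, so $R\le\sqrt{XY/\epsilon}/c_*$. This gives $\Phi\ge\Phi_2$.

One flight with $n=(2R^2/\lambda)^{1/3}$ and $M=R/\psi(n)$ costs at most $(n/\psi(n))^2\Phi_1\le(1+\epsilon n)^2\Phi_1$. Finally, let $u_*\approx1.256$ attain $c_*$. Repeating flights with $n=u_*/\epsilon$ and $M=\sqrt{\lambda n}$ until the constraint holds costs at most $\Phi_2+\lambda u_*/\epsilon\le(1+\chi^{-3/2})\Phi_2$. ∎

Write $J=\Phi(1/\gamma)$. By Lemma 1, $\Phi(w/\gamma)=\Theta(J)$ for fixed $w>0$, and

$$J=\Theta\big((\lambda/\gamma)^{2/3}+\sqrt{\epsilon\lambda}/\gamma\big),\qquad c\,\ell^{-1/2}\le\gamma J\le C\lambda^{2/3}\ell^{-1/2}.\tag{6}$$

In particular, $\log(1/\gamma)=o(J)$ and $J=o(1/\gamma)$. If $\ell=\gamma^{-2/3}$, then $J\le C\lambda^{2/3}\ell$.

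Take $R=W/\gamma$. If $\epsilon/\epsilon_c\to0$, then $\lambda\sim\frac23\log(1/\gamma)$ and $\chi\to0$. If $\epsilon/\epsilon_c\to\infty$, then $\lambda=\log(1/\epsilon)$ and $\chi\to\infty$. Hence Corollary 1 follows from Theorem 3.

### A.2. The launch constant

Let $q=\sum_{k\ge1}\beta^{k/2}$, so that $\omega=(1-\beta)q^2$.

**Lemma 2.** *Let $\epsilon=0$, $\beta>0$, $j\ne i$ and $\theta\in(0,1)$. From any state with $m_{0,i}\ge0$ and $v_{0,i}>0$, some input of energy $dq^2v_{0,i}/(\theta\sigma_j^2)$ achieves $\liminf_t m_{t,i}\ge(1-\theta)m_{0,i}$.*

*Proof.* Let $P=dq\,v_{0,i}/\theta$. Choose inputs along $e_j$ whose total contribution to $S_k$ is $P\beta^{k/2}$ for each $k\ge1$. This is possible because $\sqrt\beta\ge\beta$. Their squared norms sum to $\sum_kP\beta^{k/2}=Pq$. Moreover, $\sum_ka_{k,i}\le\sum_kdv_{0,i}\beta^{k/2}/P=\theta$, so $\prod_k(1-a_{k,i})\ge1-\theta$. ∎

*Proof of Proposition 1.* The input $g_1=e_i$ gives $m_{1,i}=1$ and $v_{1,i}=1-\beta$. For $\beta>0$, Lemma 2 then gives the upper bound. For $\beta=0$, continue with nonzero inputs along $e_j$ of arbitrarily small energy.

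Convexity gives $\kappa_i\ge\sigma_i^{-2}$. For the remaining bound, let $\beta>0$ and take a feasible input with $E_2:=\sum_t\|g_t\|^2=\sum_tS_t<\infty$. Since $g_t\to0$, we must have $\sum_ta_{t,i}<\infty$, as otherwise $m_{t,i}\to0$. With $\Pi_s=\prod_{t>s}(1-a_{t,i})$,

$$1\le\lim_tm_{t,i}=\sum_{s\ge1}g_{s,i}(\Pi_s-\Pi_{s-1}).$$

If $\Pi_s>0$, no later coefficient equals one. The Cauchy–Schwarz inequality then gives

$$\log\frac1{\Pi_s}\ge\sum_{t>s}a_{t,i}\ge d(1-\beta)g_{s,i}^2\sum_{k\ge1}\frac{\beta^k}{S_{s+k}}\ge\frac{d\omega\,g_{s,i}^2}{E_2}.$$

Therefore $1\le\sum_sg_{s,i}^2(\Pi_s-\Pi_{s-1})\le\frac{E_2}{d\omega}\int_0^1\log(1/u)\,du=\frac{E_2}{d\omega}$. The energy is at least $E_2/\max_k\sigma_k^2$. ∎

The next lemma shows that neither existing momentum nor the clip makes a launch cheaper. It is the reason that one constant governs both regimes.

**Lemma 3.** *Run Eq. (2) from any state, with any $\epsilon\in[0,1)$ and inputs $g_1,\dots,g_T$ of energy $E$. If $S_0,S_T\le b^2$, then for $\delta\in(0,1/2]$,*

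$$|m_{T,i}|\le\max\Big\{|m_{0,i}|,\ \frac{\sqrt{E/\kappa_i}}{1-\delta}+\frac{Cb}{\sqrt\delta}\Big\}.$$

*Proof.* For $\beta=0$, this follows from convexity and $\kappa_i=\sigma_i^{-2}$. Let $\beta>0$. By symmetry, assume $m_{T,i}>|m_{0,i}|$. Let $r$ be the first time with $g_{r,i}\ge m_{T,i}$. By convexity, $r$ exists and $m_{r,i}\le g_{r,i}$.

The sequences

$$P_t=\frac{v_{t,i}}{(1-\beta)\beta^t},\qquad O_t=\frac{S_t-v_{t,i}}{(1-\beta)\beta^t}$$

are nondecreasing. Put $P'_t=P_t-P_{r-1}>0$ for $r\le t\le T$. Put $O'_{r-1}=O'_r=0$ and

$$O'_t=\min\{O_tP'_t/P_t,\ (d/\epsilon-1)P'_t\},\qquad r<t\le T,$$

omitting the second entry if $\epsilon=0$. Then $O'_t$ is nondecreasing and $O'_t\le O_t$.

Let $j$ maximize $\sigma_j$ over $j\ne i$. Run the recursion with $\epsilon=0$ from the zero state at time $r-1$, using the inputs

$$g'_t=g_{t,i}e_i+\sqrt{\beta^t(O'_t-O'_{t-1})}\,e_j .$$

Then $a'_{r,i}=1$, and $a'_{t,i}=\min\{1,d/(1+O'_t/P'_t)\}=a_{t,i}$ for $t>r$. Hence $m'_{T,i}\ge m_{T,i}$. Summation by parts gives

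$$\sum_{t=r}^T(g'_{t,j})^2=\beta^TO'_T+(1-\beta)\sum_{t=r}^{T-1}\beta^tO'_t\le\beta^TO_T+(1-\beta)\sum_{t=1}^{T-1}\beta^tO_t=\beta O_0+\sum_{t=1}^T\sum_{k\ne i}g_{t,k}^2 .$$

So the new input has energy at most $E+Cb^2$, and $v'_{T,i}\le b^2$. Append the input of Lemma 2 with $\theta=\delta$. By Eq. (3) and scale invariance, $\kappa_i(1-\delta)^2m_{T,i}^2\le E+Cb^2/\delta$. ∎

## Appendix B. Probabilistic Estimates

### B.1. The update law and calm states

**Lemma 4.** *Given the past and $x_{t-1}=x$, the update $g_t$ has a density $p_x$ with*

$$\big|\log p_x(g)+\tfrac12\|g\|_\Sigma^2\big|\le C(1+\|g\|).$$

*Under full participation, the total variation distance between $p_x$ and $\mathcal N(-\nabla f(x),\Sigma)$ tends to zero uniformly in $x$.*

*Proof.* Let $\bar\xi\sim\mathcal N(0,\Sigma)$ be minus the average of the $n_sK$ gradient errors, and let $\varphi$ be its density. It is independent of the sampled clients and of the deviations of the errors from their average. Condition on both.

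Then $g=\bar\xi+h(\bar\xi)$, where $-h$ is the average of the true gradients along the local paths. We have $\|h\|\le G$. Induction over the local steps gives $\mathrm{Lip}(h)\le(1+\eta_lL)^K-1=o(1)$. Thus $\bar\xi\mapsto g$ is a bi-Lipschitz bijection, and $g$ has conditional density $(1+o(1))\varphi(g-h)$, with $h$ evaluated at the preimage. Averaging proves the first claim.

Under full participation, $h\to-\nabla f(x)$ uniformly in $x$, for fixed $g$ and fixed deviations. Dominated convergence proves the second claim. ∎

We say that coordinate $i$ is *reset* at time $t$ if $a_{t,i}=1$. Let $Z_t=\max\{\|m_t\|_\infty,\sqrt{S_t}\}$, and note that $Z_t\le\max\{Z_{t-1},\|g_t\|\}$.

**Lemma 5.** *There is a constant $u_0$ with the following properties.*

*(a) Let $\rho$ be the first time at which $Z_\rho\le u_0$ and every coordinate has been reset during $[1,\rho]$. From any state, $\mathbb Ee^{c\rho}\le C(1+S_0)$.*

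*(b) Let $u\ge u_0$ and $H_u=\#\{1\le t\le N:Z_t>u\}$. If $Z_0\le u$, then $\mathbb Ee^{cH_u}\le\exp(CNe^{-cu^2})$.*

*Proof.* (a) Lemma 4 gives $\mathbb ES_t\le\beta^tS_0+C_0$. Let $s_0=2C_0/(1-\beta)$. Since $d\ge2$, we can choose constants $A_1\ll\dots\ll A_d$ such that, if $S_0\le s_0$ and $\|g_j-A_je_j\|\le1$ for $j=1,\dots,d$, then coordinate $j$ is reset at time $j$. Call this event a success. It forces $Z_d\le u_0:=\max\{A_d+1,\sqrt{s_0}\}$. When $S_0\le s_0$, its probability is at least a constant $p>0$.

Put $s_1=2s_0/p$. Then $\mathbb E[s_1+S_d;\text{ no success}]$ is at most $(1-p/2)s_1$ if $S_0\le s_0$, and at most $s_1+\frac{1+\beta}2S_0$ otherwise. Both are at most $\vartheta(s_1+S_0)$ for a constant $\vartheta<1$. Iteration gives $\mathbb P(\rho>kd)\le\vartheta^k(1+S_0/s_1)$.

(b) If $Z_{t-1}\le u<Z_t$, then $\|g_t\|>u$ and $S_t\le\|g_t\|^2$. Let $\rho_k\ge0$ be the length of the excursion above $u$ that immediately follows the $k$-th visit to $\{Z\le u\}$. By (a), the conditional expectation of $e^{c\rho_k}$ at that visit is at most

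$$1+C\,\mathbb E[1+\|g\|^2;\|g\|>u]\le1+Ce^{-cu^2}.$$

Now use $H_u\le\sum_{k\le N}\rho_k$. ∎

We call a state, or a time, *calm* if $Z\le u_0$.

### B.2. Constructing flights

**Lemma 6.** *Fix $w>0$, a coordinate $i$ and a sign. From any calm state,*

$$\mathbb P\big(\pm(x_{t,i}-x_{0,i})\ge w\text{ for some }t\le1/\gamma\big)\ge\exp\big(-(1+o(1))\Phi(\sqrt{\kappa_i}\,w/\gamma)\big).$$

*Proof.* We treat the positive sign. Fix a small $\delta>0$. Constants written $C$ do not depend on $\delta$.

*Step 1: one flight.* Call a state *ready* if $S\le\max\{u_0^2,9d\}$ and $m_i\ge-u_0$. Let $M\in[\sqrt\ell/\lambda,\ell]$, let $n\in[\lambda^2,2\ell\lambda]$ be an integer, and put $\hat M=M/\sqrt{\kappa_i}$.

Choose inputs $h_1,\dots,h_{t_1}$ of energy at most $(1+\delta)\kappa_i$ whose trajectory in Eq. (3) satisfies

$$m_{t_1,i}\ge1-\delta,\qquad v_{t_1,i}\le\delta^2,\qquad S_t>0\quad(1\le t\le t_1).$$

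For $\beta>0$, truncate a near-minimizer after deleting its leading zeros. For $\beta=0$, take $e_i$ followed by a small multiple of another $e_j$.

Start from a ready state and require $\|g_t-\hat Mh_t\|\le1$ for $t\le t_1$. Lowering $m_{0,i}$ to $-u_0$ can only lower $m_{t,i}$. After this change and rescaling by $\hat M$, the initial values of $m_i$ and $v$, the inputs and $\epsilon$ differ by $o(1)$ from those of the chosen trajectory. Continuity gives

$$m_{t_1,i}\ge(1-2\delta)\hat M,\quad v_{t_1,i}\le2\delta^2\hat M^2,\quad S_{t_1}\le C_\delta\hat M^2,\quad\sum_{t\le t_1}m_{t,i}\ge-C_\delta\hat M .$$

Let $\alpha=(1+\beta)/2$ and $\nu=1/(\lambda\sqrt\ell)$. For $k=1,\dots,n$, require

$$|g_{t_1+k,i}|\le\nu,\qquad g_{t_1+k,j}-\sqrt\delta\,\hat M\alpha^{k/2}\in[1,2]\quad(j\ne i).$$

At time $t_1+k$ we then have $v_i\le2\delta^2\hat M^2\beta^k+\nu^2$ and $S\ge(1-\beta)(1+\delta\hat M^2\alpha^k)$. Thus $dv_i/S\le C\delta(\beta/\alpha)^k+C\nu^2$. These bounds sum to at most $C\delta$, so

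$$m_{t_1+k,i}\ge(1-C\delta)\hat M(1-\epsilon)^k-\nu .$$

We have $\sum_{k=1}^n(1-\epsilon)^k\ge(1-\epsilon)\psi(n)$ and $\psi(n)\ge c\min\{n,\ell\}\ge c\max\{\lambda^2,n/\lambda\}$. It follows that

$$\sum_{t\le t_1+n}m_{t,i}\ge(1-C\delta)M\psi(n)/\sqrt{\kappa_i}.$$

The final state is ready, since $S_{t_1+n}\le8d+C_\delta\hat M^2\alpha^n\le9d$. By Lemma 4, the negative log-probability of all the requirements is at most

$$\tfrac12(1+\delta)M^2+C_\delta M+n\big(\log(1/\nu)+C\big)+C\delta M^2\le\tfrac12(1+C\delta)(M^2+\lambda n).$$

*Step 2: concatenation.* Let $R=\sqrt{\kappa_i}\,w/\gamma$ and fix $\zeta>0$. Choose a family that is feasible for $\Phi((1+\zeta)R)$ and costs at most $(1+\zeta)^2\Phi(R)+1=O(J)$. We bring it into the range of Step 1.

- Discard the flights with $M_k<\sqrt\ell/\lambda$. By Eq. (6), they contribute at most $C\sqrt\ell J/\lambda^2=o(R)$ to the constraint.
- If $\ell=\gamma^{-2/3}$, the cost bound already forces $M_k\le\ell$ and $n_k\le\ell\lambda$.
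- If $\ell=1/\epsilon$, discard the flights with $M_k>\ell$, which contribute at most $\sum M_k^2=o(R)$. Truncate each $n_k$ at $\ell\lambda$, which loses a fraction at most $e^{-\lambda}$.
- Replace each remaining $n_k$ by $\lceil n_k+\lambda^2\rceil$. This adds $O(\lambda^3)=o(M_k^2)$ to its cost.

Perform these flights in succession. They last $O(J)=o(1/\gamma)$ rounds in total. If $\delta$ is small relative to $\zeta$, they cover a distance of at least $w$. Let $\delta\to0$ and then $\zeta\to0$. ∎

### B.3. Flights are optimal

For $T>0$ and $A\ge u_0$, put

$$N=\lceil T/\gamma\rceil,\qquad X_i=\gamma\sum_{t=1}^N(|m_{t,i}|-A)_+ .$$

**Lemma 7.** *Fix $T,w,\zeta>0$. For every sufficiently large fixed $A$, from any calm state,*

$$\mathbb P(X_i\ge w+\zeta)\le\exp\big(-(1-o(1))\Phi(\sqrt{\kappa_i}\,w/\gamma)\big).$$

*Proof.* We omit the index $i$ from $m_t$ and $a_t$. Set

$$U=\sqrt\ell/\lambda,\qquad b=U/\lambda,\qquad\nu=\lambda^2/b,\qquad z_t=(|m_t|-U)_+ .$$

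*Step 1: moderate momentum.* Let $u$ range over the $O(\lambda)$ values $2^kA<U$ with $k\ge0$. Then $X_i\le\gamma\sum_uuH_u+\gamma\sum_tz_t$. Fix a large $\Gamma$. By Lemma 5(b), outside an event of probability $C\lambda e^{-\Gamma J}$, all these $u$ satisfy $H_u\le C(\Gamma J+Ne^{-cu^2})$. In that case Eq. (6) gives

$$\gamma\sum_uuH_u\le C\Gamma\lambda^{-1/3}+CTe^{-cA^2}\le\zeta/2 .$$

It remains to bound the probability that $\gamma\sum_tz_t\ge w+\zeta/2$.

*Step 2: the cost of a trajectory.* Let $Y_t=\max\{|m_t|,\sqrt{S_t}\}$. An *episode* starts at a time $s$ with $Y_{s-1}\le b<Y_s$. It ends at the next time with $Y\le b$, or at $N$, and includes both endpoints. At its start, $b<Y_s\le\|g_s\|$. The other times of an episode are *active*. Equivalently, $t$ is active when $Y_{t-1}>b$, which is known at time $t-1$.

Let $\mathcal E$ be the total energy of all episodes. Let $Q$ count the active times, and let $Q_0$ count those with $|g_{t,i}|\le\nu$. Define

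$$I=\tfrac12(\mathcal E+\lambda Q),\qquad I_0=\tfrac12\mathcal E+Q_0\log(1/\nu).$$

Sum the recursion for $S_t$, and the inequality $m_t^2\le(1-a_t)m_{t-1}^2+g_{t,i}^2$, over the active times of each episode. Together with $Y_s\le\|g_s\|$, this gives

$$\sum_{t\text{ in episodes}}S_t\le C\mathcal E,\qquad\sum_{t\text{ active}}a_tm_{t-1}^2\le C\mathcal E.\tag{7}$$

Hence at most $C\mathcal E/\lambda^2$ active times have $\max\{S_{t-1},S_t\}>\lambda^2$. At any other active time with $|g_{t,i}|>\nu$, we have $|m_{t-1}|>b$ and $a_t\ge(1-\beta)\nu^2/\lambda^2$, so $a_tm_{t-1}^2\ge(1-\beta)\lambda^2$. Therefore $Q\le Q_0+C\mathcal E/\lambda^2$. Since $\log(1/\nu)=\lambda/2-4\log\lambda$, every trajectory satisfies $I\le(1+o(1))I_0$.

Fix $\theta\in(0,1)$, and let $\iota_t$ be the contribution of time $t$ to $I_0$. By Lemma 4, the conditional expectation of $e^{\theta\iota_t}$ at an active time is at most $C_\theta(1+\nu^{1-\theta})\le e^{C'_\theta}$. At any other time it is at most $1+C_\theta e^{-c_\theta b^2}$. Consequently,

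$$\mathbb E\exp(\theta I_0-C'_\theta Q)\le\exp(C_\theta Ne^{-c_\theta b^2})=e^{o(J)},$$

where we used $N\le C\sqrt\ell J$. Since $Q\le2I/\lambda$ and $\theta$ is arbitrary, Markov's inequality yields

$$\mathbb P\big(I\ge\Phi(\sqrt{\kappa_i}\,w/\gamma)\big)\le\exp\big(-(1-o(1))\Phi(\sqrt{\kappa_i}\,w/\gamma)\big).\tag{8}$$

*Step 3: the distance covered at a given cost.* Suppose that $I<\Phi(\sqrt{\kappa_i}\,w/\gamma)$, so that $\mathcal E=O(J)$. We show that $\gamma\sum_tz_t\le w+o(1)$. Together with Step 1 and Eq. (8), this proves the lemma.

Call $t$ *ordinary* if $S_{t-1},S_t\le b^2$. At such a time $|g_{t,i}|\le b/\sqrt{1-\beta}\le U$, so convexity gives $z_t\le(1-\epsilon)z_{t-1}$.

The remaining times form *bursts* $(s,s']$, with $S_s,S_{s'}\le b^2<S_t$ for $s<t<s'$. The last burst may be unfinished. Every burst lies within an episode, so their energies satisfy $\sum_kE_k\le\mathcal E$. Apply Lemma 3 with $\delta=1/\lambda$ to a finished burst $k$. Since $Cb\sqrt\lambda\le U$,

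$$z_{s'}\le\max\Big\{z_s,\ \frac{\sqrt{E_k/\kappa_i}}{1-1/\lambda}\Big\}.$$

Assign each ordinary time with $z_t>0$ to the last earlier burst for which $z_{s'}>z_s$. Such a burst exists because $z_0=0$. If $n_k$ times are assigned to burst $k$, the geometric decay at ordinary times gives

$$(1-1/\lambda)\sqrt{\kappa_i}\sum_{t\text{ ordinary}}z_t\le\sum_k\sqrt{E_k}\,\psi(n_k).$$

All assigned times are active, so the family $(\sqrt{E_k},n_k)$ costs at most $I$. By Eq. (4), the right side is less than $\sqrt{\kappa_i}\,w/\gamma$.

For burst times, use $z_t\le\ell+(|m_t|-\ell)_+$. By Eq. (7), there are at most $C\mathcal E/b^2$ such times, so the first term contributes $O(\lambda^4J)$. For the second term, note that any time with $|g_{t,i}|>\ell$ lies in an episode.

- If $\ell=\gamma^{-2/3}$, then $\mathcal E=o(\ell^2)$. No such time exists, and $|m_t|\le\ell$ throughout.
- If $\ell=1/\epsilon$, then $(|m_t|-\ell)_+\le(1-\epsilon)(|m_{t-1}|-\ell)_++(|g_{t,i}|-\ell)_+$. Summing gives $\sum_t(|m_t|-\ell)_+\le\ell\sum_t(|g_{t,i}|-\ell)_+\le C\mathcal E$.

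Bursts therefore contribute $O(\lambda^4J)=o(1/\gamma)$ to $\sum_tz_t$. ∎

### B.4. Bounded momentum moves downhill

In this subsection, participation is full. Let $\bar m_t$ be the coordinate-wise projection of $m_t$ onto $[-A,A]^d$.

**Lemma 8.** *There is $c_1>0$ such that the following holds for every sufficiently large fixed integer $A$. From any state with $Z_0\le A$, and for every $i$,*

$$\mathrm{sgn}(\partial_if(x_0))\,\mathbb E\bar m_{A,i}\le-c_1|\partial_if(x_0)|+1/A .$$

*Proof.* By symmetry, assume $\mu=\partial_if(x_0)>0$. We have $\mathbb E\|x_t-x_0\|\le C_A\gamma$ for $t\le A$. By Lemma 4, replacing $g_1,\dots,g_A$ by independent $\mathcal N(-\nabla f(x_0),\Sigma)$ vectors therefore changes $\mathbb E\bar m_{A,i}$ by $o(1)$. Lemma 5 applies to these inputs too.

Condition on the absolute values of all their coordinates. These determine every $a_t$. The signs of the $g_{t,i}$ are then independent, with means $-\tanh(\mu|g_{t,i}|/\sigma_i^2)\le0$.

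If coordinate $i$ is reset during $[1,A]$, then $\bar m_{A,i}$ is an odd function of the sign vector and is nondecreasing in each sign. Its conditional mean is thus at most its mean under fair signs, which is zero. On the event $\{a_{A,i}=1,\ 1\le|g_{A,i}|\le A\}$, it equals $g_{A,i}$, and its conditional mean is at most $-\tanh(\mu/\sigma_i^2)\le-c\mu$.

The probability of this event is bounded below independently of $A$. Indeed, $\mathbb ES_{A-1}\le\beta^{A-1}A^2+C_0\le C$. When $S_{A-1}\le2C$, any update within distance one of a suitable fixed multiple of $e_i$ produces the event.

Finally, by Lemma 5(a), the event of no reset contributes at most $CA^3e^{-cA}\le1/(2A)$. ∎

A *slope* is a pair $(V,\mathcal R)$, with $\mathcal R$ compact, of one of two kinds:

- $V=f$, and $\nabla f\ne0$ on $\mathcal R$;
- $V(y)=\pm y_i$, and $\pm\partial_if>0$ on $\mathcal R$.

**Lemma 9.** *Fix a slope and $w>\zeta>0$. There is $T_0$ with the following property. Put $N_0=\lceil T_0/\gamma\rceil$, and call a time $s$ bad if either*

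- *$x_s,\dots,x_{s+N_0}\in\mathcal R$, or*
- *for some $t>s$, we have $x_s,\dots,x_{t-1}\in\mathcal R$ and $V(x_t)-V(x_s)\ge w$.*

*Define $X_i$ with $T=2T_0+1$ and any sufficiently large fixed integer $A$. Then, from any calm state,*

$$\mathbb P(\text{some }s\le n\text{ is bad})\le(n+1)\Big[e^{-c/\gamma}+\sup_{\text{calm}}\mathbb P\Big(\sum_i\|\partial_iV\|_\infty X_i\ge w-\zeta\Big)\Big].$$

*Proof.* By Lemma 8, there is $c_2>0$, independent of large $A$, such that $\mathbb E\langle\nabla V(x_0),\bar m_A\rangle\le-c_2$ whenever $x_0\in\mathcal R$ and $Z_0\le A$.

We first show that, from a calm state and outside an event of probability $e^{-c/\gamma}$,

$$V(x_t)-V(x_s)\le-c_2\gamma(t-s)+\zeta+\sum_i\|\partial_iV\|_\infty X_i\tag{9}$$

for all $s<t\le N$ with $x_s,\dots,x_{t-1}\in\mathcal R$.

Replace each increment $V(x_r)-V(x_{r-1})$ by $V(x_{r-1}+\gamma\bar m_r)-V(x_{r-1})$. The total error is at most the last term of Eq. (9), and each new increment is at most $C\gamma A$ in absolute value. With $\mathcal F_r$ the history up to round $r$, define

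$$\Xi_r=\big\langle\nabla V(x_{r-A}),\ \bar m_r-\mathbb E[\bar m_r\mid\mathcal F_{r-A}]\big\rangle,\qquad A\le r\le N .$$

Along each residue class modulo $A$, these are martingale differences bounded by $CA$. By Azuma's inequality and a union bound, all interval sums of $\gamma\Xi_r$ are at most $\zeta/2$, except with probability $e^{-c/\gamma}$. By Lemma 5(b), $H_A\le N/A^3$ outside an event with the same bound. Here $c$ may depend on $A$.

Call $r\in(s,t]$ *regular* if $r\ge s+A$ and $Z\le A$ throughout $[r-A,r]$. By smoothness, the new increment at a regular time is at most $-c_2\gamma+\gamma\Xi_r+C_A\gamma^2$. There are at most $A+(A+1)H_A$ other times. Accounting for their increments, and for their missing terms $-c_2\gamma+\gamma\Xi_r$, costs at most $C\gamma A$ each. The total is $o(1)+CT/A<\zeta/2$, which proves Eq. (9).

Choose $T_0$ with $c_2T_0\ge w+\max_{\mathcal R}V-\min_{\mathcal R}V$. By Lemma 5(a) and $\sup_t\mathbb ES_t\le C$, each time $s$ has a calm time in $[(s-N_0)_+,s]$, except with probability $e^{-c/\gamma}$. The window of $N\ge2N_0$ rounds that starts there contains $[s,s+N_0]$.

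If $s$ is bad, then either the first alternative holds, or the second holds with $t\le s+N_0$. In both cases, Eq. (9) for that window forces $\sum_i\|\partial_iV\|_\infty X_i\ge w-\zeta$. The Markov property and a union bound over the starting times of the windows finish the proof. ∎

## Appendix C. Proofs of the Theorems

We use two observations.

*Restarting.* Suppose that from every calm state in $D$, the process exits within $C/\gamma$ rounds with probability at least $p$. After each failed attempt, wait for the next calm time. By Lemma 5(a), an attempt and its waiting period have expected length $O(1/\gamma)$. Hence

$$\mathbb E\tau\le C'/(\gamma p).\tag{10}$$

*Small steps.* From a calm state, Lemma 4 and a union bound show that, with probability $1-o(1)$,

$$Z_t\le\gamma^{-3/4}\quad\text{and}\quad\|x_t-x_{t-1}\|_\infty\le\gamma^{1/4}\qquad\text{for all }t\le e^{1/\gamma}.\tag{11}$$

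### C.1. Proof of Theorem 1

Every point of $D$ is within distance $w$ of one face of the slab. Apply Lemma 6 in that direction, then use Eq. (10) and $\log(1/\gamma)=o(J)$. ∎

### C.2. Proof of Theorem 2

Theorem 1 and Eq. (6) give the upper bound.

Normalize $f(x_0)=0$. Choose a closed ball $\mathcal B\subset D$ around $x_0$ on which $f>0$ and $\nabla f\ne0$, except at $x_0$. Let $4h=\min_{\partial\mathcal B}f$ and $\mathcal R=\{y\in\mathcal B:h\le f(y)\le3h\}$.

On the event (11), an exit before time $e^{1/\gamma}$ must be preceded by a passage through $\mathcal R$ from $f\le2h$ to $f\ge3h$. Its starting time is bad for the slope $(f,\mathcal R)$ with $w=h$. Apply Lemma 9 with $\zeta=h/2$. The event in its bound forces $X_i\ge h/(2dG)$ for some $i$, which has probability at most $e^{-cJ}$ by Lemma 7. Hence $\mathbb P(\tau\le e^{cJ/2})\to0$, and Eq. (6) gives the lower bound. ∎

### C.3. Proof of Theorem 3

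*Lower bound.* Fix a face $(i,\pm)$ and a small $\zeta>0$. Consider the slope

$$V(y)=\pm y_i,\qquad\mathcal R=\{y\in\bar D:\zeta\le\pm y_i\le w_i^\pm-\zeta\}.$$

On the event (11), an exit through this face before time $e^{1/\gamma}$ must be preceded by a passage through $\mathcal R$ that raises $V$ by at least $w_i^\pm-3\zeta$. Lemmas 9 and 7 therefore give, for $n\le e^{1/\gamma}$,

$$\mathbb P\big(\tau\le n,\text{ exit through }(i,\pm)\big)\le o(1)+(n+1)\exp\Big(-(1-o(1))\Phi\big(\sqrt{\kappa_i}(w_i^\pm-5\zeta)/\gamma\big)\Big).\tag{12}$$

Since $\zeta$ is arbitrary, the scaling bounds of Lemma 1 imply

$$\mathbb P\big(\log\tau\le(1-\delta)\Phi(W/\gamma)\big)\to0\qquad\text{for every }\delta>0 .$$

This also gives the lower bound on $\log\mathbb E\tau$.

*Upper bound.* By symmetry, suppose that the face $(i,+)$ attains $W$. Consider a calm state in $D$ with position $y$. If $y_i\ge-2\zeta$ or $y_i\le-w_i^-+2\zeta$, then a displacement of $w_i^++2\zeta$ in the appropriate direction leaves $D$, and Lemma 6 applies.

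Otherwise, use the slope $V(y)=-y_i$ with $\mathcal R=\{y\in\bar D:-w_i^-+\zeta\le y_i\le-\zeta\}$. By Lemma 9 with $n=0$ and Lemma 7, the process leaves $\mathcal R$ within $N_0$ rounds with probability $1-o(1)$. By Eq. (11) and Lemma 5(a), with probability $1-o(1)$ it is calm again within $\gamma^{-1/8}$ further rounds, during which each coordinate moves by at most $\gamma^{1/8}$. It has then either left $D$ or reached a state of the preceding paragraph.

Thus Eq. (10) holds with

$$p=\tfrac12\exp\Big(-(1+o(1))\Phi\big(\sqrt{\kappa_i}(w_i^++2\zeta)/\gamma\big)\Big).$$

Letting $\zeta\to0$ and using Lemma 1 gives the upper bound on $\log\mathbb E\tau$. Markov's inequality gives the upper bound in probability.

*Exit face.* Suppose that $\sqrt{\kappa_j}\,w_j^\pm>W$. For small $\zeta$, Lemma 1 shows that the exponent in Eq. (12) for this face is at least $(1+2\delta)\Phi(W/\gamma)$, for some $\delta>0$. Take $n=\exp((1+\delta)\Phi(W/\gamma))$. The right side of Eq. (12) then tends to zero, while $\mathbb P(\tau\le n)\to1$. The probability of exiting through this face therefore tends to zero. ∎
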